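# Aliasing and minimax rates for the infinitesimal moments of jump-diffusion models on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the pointwise minimax rate for the first and second infinitesimal moments of a jump-diffusion on $[0,1]$, observed with step $\Delta\le1$ up to time $T\ge1$. The process is stationary and exponentially mixing, with density bounded above and below. The two moments have $m\ge2$ bounded derivatives, and the jumps are otherwise unrestricted. At distance $d$ from the boundary the rate is
$$T^{-m/(2m+1)}+(d\Delta^2)^{m/(m+2)}+\Delta^{2m/(m+1)}.$$
The last two terms come from exact aliasing. We construct a continuum of smooth models, with jump intensity of order $1/\Delta$, that have different moments and the same transition kernel at time $\Delta$. For $m=2$, an interior point and a Lipschitz density, the gamma and beta Nadaraya–Watson estimators attain the resulting rate $T^{-2/5}+\Delta$.

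## 1. Introduction

Nonparametric inference for jump-diffusion models usually starts from the infinitesimal moments $M^1$ and $M^2$. They can be estimated by smoothing increments and squared increments, without modelling the jumps or separating them from the Brownian motion. The error has two sources, the finite time span $T$ and the positive sampling step $\Delta$. In this paper we determine how small each contribution can be made.

Kernel estimators of these moments were studied by Bandi and Nguyen (2003). Related estimation results include Schmisser (2014), Mies (2018), and Park and Wang (2021). Hanif (2016) used the beta and gamma kernels of Chen (1999, 2000). For twice differentiable coefficients he states the rates $T^{-2/5}$ in the interior and $T^{-1/3}$ at the boundary. The first requires $\Delta\log(1/\Delta)=o(T^{-4/5})$ under his assumptions. Kernel estimators of this kind have a discretization bias of order $\Delta$. Corrections of arbitrary order have been derived by expanding the semigroup in powers of the generator (Stanton, 1997; Rydin Gorjão, Witthaut, Lehnertz, & Lind, 2021).

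The lower bounds known to us do not limit such corrections. Noguchi and Ogihara (2026) bound the risk for the drift under a fixed jump mechanism. Jacod and Reiss (2014) and Liu (2026) show that small jumps can imitate Brownian variance, in the latter case exactly, through a compensator that reacts within a sampling interval. Their bounds concern the volatility, which need not be recovered in order to estimate $M^1$ and $M^2$.

Our obstruction is aliasing. Generators with eigenvalues differing by $2\pi\mathrm i/\Delta$ are a classical source of nonidentification for Markov chains and linear systems (Speakman, 1967; Phillips, 1973; Singer & Spilerman, 1976). Stationary scalar diffusions are free of it, because they are reversible (Hansen & Scheinkman, 1995). They can even be estimated at polynomial rates for fixed $\Delta$ (Gobet, Hoffmann, & Reiss, 2004).

The purpose of this paper is to show that aliasing occurs for smooth scalar jump-diffusions, and to find its exact order of magnitude. We work with stationary, exponentially mixing processes on $[0,1]$, the range of the beta kernel, with density bounded above and below. If only $M^1$ and $M^2$ are required to have $m$ bounded derivatives, then:

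- For $m=2$, no estimator improves on the order $\Delta$ in the interior, even if the volatility is fixed and known. When the density is Lipschitz, Hanif's estimators are rate optimal there for all $T\ge1$ and $\Delta\le1$.
- For general $m$, the unavoidable discretization error in the interior is $\Delta^{2m/(m+2)}$. No finite smoothness gives order $\Delta^2$.
- At the boundary this error is smaller, namely $\Delta^{2m/(m+1)}$.

We know of no earlier result giving these rates. The class places no bound on the jump intensity, and our lower bounds use that freedom.

Section 2 describes the model and the kernels. Section 3 gives the assumptions, three preliminary lemmas and the main results. The proofs are in Section 4.

## 2. Jump-diffusion model and asymmetric kernels

Let $X$ be a time-homogeneous Markov process with values in $[0,1]$ satisfying
$$dX_t=\mu(X_{t-})\,dt+\sigma(X_{t-})\,dW_t+\int c(X_{t-},\xi)\,\bar\nu(dt,d\xi).\tag{2.1}$$
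Here $W$ is a Brownian motion, and $\bar\nu$ is a random counting measure minus its compensator $\lambda(X_{t-})\Pi(d\xi)dt$. We observe $X_0,X_\Delta,\dots,X_{n\Delta}$ and put $T=n\Delta$. The infinitesimal moments are
$$M^1(y)=\mu(y),\qquad M^2(y)=\sigma^2(y)+\lambda(y)\int c^2(y,\xi)\,\Pi(d\xi).$$
Let $P_t$ be the semigroup and $L$ the generator. If the moments are bounded, Itô's and Taylor's formulas give, for $g\in C^2[0,1]$,
$$P_tg=g+\int_0^tP_sLg\,ds,\qquad |Lg|\le|M^1|\,\|g'\|_\infty+\tfrac12M^2\|g''\|_\infty.\tag{2.2}$$
Throughout, $x$ is the point of estimation and $\phi_j(y)=(y-x)^j$. Then
$$L\phi_1=M^1,\qquad L\phi_2=M^2+2\phi_1M^1,\qquad L\phi_j(x)=M^j(x).\tag{2.3}$$

Let $W_b$ be either the gamma density with shape $x/b+1$ and scale $b$, or the beta density with parameters $x/b+1$ and $(1-x)/b+1$. Apart from end terms, the estimators of Hanif (2016) are
$$\hat M^j_{NW}(x,b)=\frac{\sum_{i<n}W_b(X_{i\Delta})(X_{(i+1)\Delta}-X_{i\Delta})^j}{\Delta\sum_{i<n}W_b(X_{i\Delta})}.$$

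Beta kernels will also serve as jump distributions. For $N\ge2$ let $p_k(y)=\binom Nky^k(1-y)^{N-k}$. Identifying kernels with integral operators, put
$$\mathcal D(y,z)=(N+1)\sum_{k=0}^Np_k(y)p_k(z),\qquad \mathcal R=\sum_{l\ge1}2^{-l}\mathcal D^l.$$
Both are symmetric polynomial Markov kernels. The first is the Bernstein–Durrmeyer operator. The Legendre polynomials on $[0,1]$ of degrees $0,1,2$ are eigenfunctions of $\mathcal D$, with eigenvalues $1$, $\frac N{N+2}$ and $\frac{N(N-1)}{(N+2)(N+3)}$ (Derriennic, 1981). Hence $N(\mathcal R-1)$ preserves the quadratics, meaning polynomials of degree at most two, and its $L^2$ norm on them is at most $12$.

## 3. Assumptions and main results

Fix an integer $m\ge2$ and a constant $K\ge1$.

**B1.** $X$ is stationary, with a density $f$ satisfying $1/K\le f\le K$.

**B2.** $\|P_tg\|_{L^2(f)}\le Ke^{-t/K}\|g\|_{L^2(f)}$ whenever $\int gf=0$.

**B3.** $M^1$ and $M^2$ belong to $C^m[0,1]$, and their derivatives of orders $0,\dots,m$ are bounded by $K$.

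We write $\mathcal P_m(K)$ for the class of models (2.1) satisfying B1–B3.

**Remark 1.** A density that stays positive at the boundary is the situation in which the boundary variances of Hanif (2016, Corollaries 1 and 2) are finite. Assumption B3 restricts only the functions to be estimated.

We first state three lemmas. For an interval $I\subset[0,1]$ of length $h$, let $I^\circ$ be its middle third. Let $D$ be the length of the shortest interval containing $I$ and one of the points $0,1$. Put
$$\Gamma_I(y,z)=\int_y^z(z-t)1_I(t)\,dt\ge0.$$
In the first two lemmas, B1 and B3 hold and $C$ depends only on $K$.

**Lemma 1.** *We have $E\,\Gamma_I(X_0,X_t)\le K^2thD$. If $0<\varepsilon\le1$ and $t\le2\varepsilon h^2/D$, then*
$$E\big[1_{I^\circ}(X_0)|X_t-X_0|\big]\le C\sqrt\varepsilon\,h^2.$$

**Lemma 2.** *Let $\psi\in C^2$ be supported in $I^\circ$, with $|\psi^{(i)}|\le h^{-i}$ for $i=0,1,2$. If $J\Delta\le2h^2/D$ and $0\le s\le\Delta$, then*
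$$E\Big|\sum_{l=0}^{J-1}\{\psi(X_{l\Delta+s})-\psi(X_{l\Delta})\}\Big|\le Ch.$$

**Lemma 3.** *Let $0\le x\le1/2$. Put $h=1/(8N)$ if $x\le1/(8N)$, and $h=\sqrt{x/N}/16$ otherwise. Let $S'$ and $S$ be the sets of points of $[0,1]$ within $h$ and $2h$ of $x$. There is an absolute constant $C$ such that:*

*(i) $\mathcal R(y,z)\ge1/(Ch)$ for $y,z\in S$.*

*(ii) If $g\in C^1[0,1]$ vanishes at $0$ and outside $S'$, then $|\mathcal Rg'(y)|\le C\|g\|_\infty\mathcal R(y,z)$ for all $y\in[0,1]$ and $z\in S$.*

For the main results, put $d(x)=\min(x,1-x)$ and
$$\rho(x,\Delta)=\{d(x)\Delta^2\}^{m/(m+2)}+\Delta^{2m/(m+1)}.$$
Call a family of models, indexed by $s\in[-1,1]$, *$\Delta$-aliased* if it has the following three properties.

- Each member has $C^\infty$ coefficients, has $\sigma>0$ on $(0,1)$, and is positive Harris recurrent with stationary density $f\equiv1$.
- The members have the same dynamics between jumps and the same constant intensity $\lambda$.
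- The members have the same transition kernel $P_\Delta$.

**Theorem 1.** *There are constants $K_0$ and $C$, depending only on $m$, with the following property. For every $x\in[0,1]$ and $\Delta\in(0,1]$, the class $\mathcal P_m(K_0)$ contains a $\Delta$-aliased family with $\lambda\le C/\Delta$ and*
$$|M^j_s(x)-M^j_{s'}(x)|\ge C^{-1}|s-s'|\,\rho(x,\Delta),\qquad j=1,2.$$

**Theorem 2.** *Let $K$ exceed a constant depending only on $m$. There is $C=C(m,K)$ such that, for $j=1,2$ and all $x\in[0,1]$, $\Delta\in(0,1]$ and $T=n\Delta\ge1$,*
$$C^{-1}r\le\inf_{\hat M}\ \sup_{\mathcal P_m(K)}E|\hat M-M^j(x)|\le Cr,\qquad r=T^{-m/(2m+1)}+\rho(x,\Delta).$$
*The infimum is over all estimators based on $X_0,\dots,X_{n\Delta}$.*

The volatility in Theorem 1 is small and depends on $\Delta$. Aliasing also occurs with a fixed volatility.

**Theorem 3.** *Let $0<x<1$. There are positive constants $\sigma_0$, $K_0$ and $C$, depending only on $m$ and $x$, with the following property. For every $\Delta\in(0,1]$, the class $\mathcal P_m(K_0)$ contains a $\Delta$-aliased family with $\sigma(y)=\sigma_0y(1-y)$, $\lambda\le C/\Delta$ and*
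$$|M^j_s(x)-M^j_{s'}(x)|\ge C^{-1}|s-s'|\,\Delta^{m/2},\qquad j=1,2.$$

**Corollary 1.** *Let $0<x<1$, let $K$ be large enough, and consider the models in $\mathcal P_2(K)$ whose density is $K$-Lipschitz. With either kernel, the estimator $\hat M^j_{NW}(x,T^{-2/5})$, truncated to $[-K,K]$, has risk at most $C(T^{-2/5}+\Delta)$ for all $T\ge1$ and $\Delta\le1$. Every estimator has maximal risk at least $C^{-1}(T^{-2/5}+\Delta)$, even on the subclass with $f\equiv1$ and $\sigma(y)=\sigma_0y(1-y)$. Here $C=C(K,x)$.*

**Corollary 2.** *In the setting of Theorem 2, the rate $T^{-m/(2m+1)}$ is attainable at a fixed interior point if and only if $\Delta=O(T^{-(m+2)/(4m+2)})$. It is attainable at an endpoint if and only if $\Delta=O(T^{-(m+1)/(4m+2)})$.*

Thus for $m=2$ the rate $T^{-2/5}$ needs exactly $\Delta=O(T^{-2/5})$ in the interior and $\Delta=O(T^{-3/10})$ at the boundary.

The exponents can be read from Lemma 1. Stationarity keeps the process in a window of width $h$ for a time of order at least $\tau=h^2/(d+h)$, which is longer near the boundary. Aliasing can hide an error $\Delta^2/\tau$. Equating this with $h^m$ gives $\rho$.

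**Remark 2.** Each aliased model satisfies the smoothness, Lipschitz, growth and recurrence conditions of Hanif (2016) on $[0,1]$. The constants in those conditions depend on $\Delta$, whereas those in B1–B3 do not. We do not determine the rate under a fixed bound on $\lambda$, or under a fixed volatility when $m>2$.

## 4. Proofs

**Proof of Lemma 1.** Let $g''=1_I$, with $g'$ vanishing on the longer side of $I$. Then $|g'|\le h$, the support of $g'$ has length at most $D$, and $\Gamma_I(y,z)=g(z)-g(y)-g'(y)(z-y)$. By stationarity and (2.2),
$$E\,\Gamma_I(X_0,X_t)=-E[g'(X_0)(X_t-X_0)]\le Kt\,E|g'(X_0)|\le K^2thD.$$
Direct integration shows that
$$\Gamma_I(y,z)\ge\tfrac16\min(|z-y|^2,\,h|z-y|)\qquad(y\in I^\circ).\tag{4.1}$$
For the second claim, apply $Y\le\sqrt\varepsilon+\min(Y^2,Y)/\sqrt\varepsilon$ to $Y=|X_t-X_0|/h$. ∎

**Proof of Lemma 2.** Write $Y_l=X_{l\Delta}$, $\delta_l=X_{l\Delta+s}-Y_l$ and $\Gamma_l=\Gamma_I(Y_l,Y_l+\delta_l)$. Let $E_l$ denote expectation given the path up to $l\Delta$. Lemma 1 gives $h^{-2}\sum_lE\Gamma_l\le Ch$. Since $D\ge h$, we also have $J\Delta\le2h$. Therefore any $g$ supported in $I$ with $|g^{(i)}|\le Ch^{-i}$, $i\le2$, satisfies
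$$|g(Y_l+\delta_l)-g(Y_l)-g'(Y_l)\delta_l|\le Ch^{-2}\Gamma_l,\qquad\sum_lE|g'(Y_l)E_l\delta_l|\le Ch.\tag{4.2}$$

First use (4.2) with $s=\Delta$ and $1_{I^\circ}\le g\le1_I$. The compensator of $g(Y_l)$ then has expected total variation at most $Ch$, and $Eg(Y_0)\le Kh$. Stopping at the first visit to $I^\circ$ shows that the event $\mathcal V=\{Y_l\in I^\circ\text{ for some }l<J\}$ has probability at most $Ch$.

Now take $g=\psi$ and the given $s$, and put $\eta_l=\psi'(Y_l)\delta_l1_{\{|\delta_l|\le h\}}$. By (4.1),
$$|\psi'(Y_l)\delta_l-\eta_l|+\eta_l^2\le Ch^{-2}\Gamma_l.$$
Together with (4.2), this shows that the sum in the lemma differs from $\mathcal M=\sum_l(\eta_l-E_l\eta_l)$ by at most $Ch$ in $L^1$. Since $s\le\Delta$, the terms of $\mathcal M$ are martingale differences, so $E\mathcal M^2\le Ch$. Finally $\mathcal M=0$ outside $\mathcal V$, so $E|\mathcal M|\le\{P(\mathcal V)E\mathcal M^2\}^{1/2}\le Ch$. ∎

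**Proof of Lemma 3.** We claim that
$$\mathcal D\ge\frac1{Ch}\ \text{ on }S\times S,\qquad \max_{S'}p_k\le\frac Ch\int_Sp_k\ \text{ for all }k.\tag{4.3}$$
If $x\le1/(8N)$, then $S\subset[0,3/(8N)]$. On $S$ we have $5/8\le p_0\le1$, and every other $p_k$ is increasing. Both claims follow.

Otherwise $S\subset[x/2,3x/2]$. Call $k$ central if $|k-Nx|\le2\sqrt{Nx}$. A noncentral $p_k$ is monotone on $S$. A central one satisfies
$$|(\log p_k)'(y)|=\frac{|k-Ny|}{y(1-y)}\le\frac Ch\qquad(y\in S),$$
so it is comparable to $p_k(x)$ on $S$. This gives the second claim. There are at most $7\sqrt{Nx}$ central indices, and by Chebyshev's inequality their values $p_k(x)$ sum to at least $3/4$. The Cauchy–Schwarz inequality now gives the first claim.

Part (i) follows from $\mathcal R\ge\mathcal D/2$. For (ii), integration by parts and unimodality give $|\int g'p_k|\le2\|g\|_\infty\max_{S'}p_k$. By (4.3), for $z\in S$,
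$$|\mathcal Dg'|\le C\|g\|_\infty h^{-1}\mathcal D1_S\le C\|g\|_\infty\mathcal D^2(\cdot,z).$$
Apply the positive operator $\sum_{l\ge1}2^{-l}\mathcal D^{l-1}$ and use the kernel inequality $\mathcal R\mathcal D\le2\mathcal R$. ∎

### 4.1. Proof of Theorem 1

By reflection, assume $x\le1/2$. Write $\langle g_1,g_2\rangle=\int_0^1g_1g_2$, without complex conjugation, and let $\top$ denote transposition for this pairing. The operator $a\otimes v$ maps $g$ to $a\langle v,g\rangle$.

Let $e_3$ be the cubic Legendre polynomial with $\langle e_3,e_3\rangle=1$. Let $e$ be the quadratic determined by
$$\langle e,1\rangle=0,\qquad\langle e,\phi_1\rangle=\langle e,\phi_2\rangle=1.$$
It is bounded uniformly in $x$. In Steps 1 and 2 the degree $N$ is arbitrary, and $h,S',S$ are as in Lemma 3.

**Step 1: a jump generator with a localized eigenfunction.** Fix a smooth $\eta\ge0$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Given $q_0\ge1$, choose $q\in[q_0,4q_0]$ with $|\cos(qx/h)|\ge1/2$. This is possible: either $q_0x/h\le\pi/3$, or $qx/h$ ranges over an interval longer than $\pi$. Put
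$$u(y)=\frac d{dy}\Big\{\frac hq\,\eta\Big(\frac{y-x}h\Big)\sin\frac{qy}h\Big\}.$$
Then $u$ is supported in $S'$, $\langle u,1\rangle=0$ and $|u(x)|\ge1/2$. Also $u(y)=\cos(qy/h)$ for $|y-x|\le h/2$.

Fix three nonzero, nonnegative smooth bumps with disjoint supports in $(0,\frac12)$. Let $\eta_0,\eta_1,\eta_2$ be their compositions with $y\mapsto(y-x)/h$, and put
$$w_l=-\frac{(h/q)^6(\eta_lu)^{(6)}}{\langle\eta_l,u^2\rangle},\qquad l=0,1,2.$$
Then $\langle w_l,u\rangle=1$, and $w_l$ is orthogonal to the polynomials of degree at most five. With $C$ independent of $q$, we have $|u|\le C$ and $|w_l|\le C/h$, and the compactly supported primitive of $w_l$ is bounded by $C/q$.

The operator $Q=1-u\otimes w_0$ annihilates $u$ and fixes those polynomials. Moreover $Q^\top1=1$ and $\|Q^\top g\|_\infty\le C\|g\|_\infty$. Define
$$k=(N\mathcal R+1\otimes1+\gamma\,e_3\otimes e)\,Q,\qquad\Lambda=N+1,\qquad A=k-\Lambda.$$
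Lemma 3(ii) gives $|\mathcal Ru(y)w_0(z)|\le Cq^{-1}\mathcal R(y,z)$. Hence, for absolute constants $q_0$ large and $\gamma>0$ small,
$$k(y,z)\ge\tfrac34\{N\mathcal R(y,z)+1\}.\tag{4.4}$$
We have $A1=A^\top1=0$ and $Au=-\Lambda u$. For a quadratic $p$,
$$Ap=A_0p+\gamma\langle e,p\rangle e_3,\tag{4.5}$$
where $A_0=N(\mathcal R-1)+1\otimes1-1$ is a symmetric operator on the quadratics of norm at most $13$.

**Step 2: a perturbation that vanishes at time $\Delta$.** Let $\alpha>0$ and $\beta\ge0$. Let $\Theta$ be a smooth diffeomorphism of $[0,1]$ equal to the identity near both ends. Put
$$Gg=\alpha\{y^2(1-y)^2g'\}'+\beta\{g\circ\Theta-g+(\Theta^{-1}(y)-y)g'\}.\tag{4.6}$$
Integration by parts leaves no boundary terms, and
$$G^\top g=\alpha\{y^2(1-y)^2g'\}'+\beta\big[(g\circ\Theta^{-1})(\Theta^{-1})'-g-\{(\Theta^{-1}(y)-y)g\}'\big].$$
In particular $G1=G^\top1=0$. So $B=A+GQ$ satisfies $B1=B^\top1=0$ and $Bu=-\Lambda u$.

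Put $\omega=2\pi/\Delta$ and $\zeta=-\Lambda+\mathrm i\omega$. Suppose that a smooth complex function $v$ and smooth real functions $a_1,a_2$ satisfy
$$\langle v,1\rangle=\langle v,u\rangle=\langle a_1,1\rangle=\langle a_2,1\rangle=0,\qquad\langle v,a_1\rangle=1,\qquad\langle v,a_2\rangle=\mathrm i.\tag{4.7}$$
The residual $v^\sharp=\zeta v-B^\top v$ is then orthogonal to $1$ and $u$. For real $\theta$ define
$$L_\theta=B+a_1\otimes\operatorname{Re}v^\sharp+a_2\otimes\operatorname{Im}v^\sharp+\theta\,u\otimes\operatorname{Re}v.$$
By (4.7),
$$L_\theta1=L_\theta^\top1=0,\qquad L_\theta u=-\Lambda u,\qquad L_0^\top v=\zeta v.\tag{4.8}$$
We can write $L_\theta g(y)=Gg(y)+\int k_\theta(y,z)\{g(z)-g(y)\}\,dz$, where
$$k_\theta=k-(Gu)\otimes w_0+a_1\otimes\operatorname{Re}v^\sharp+a_2\otimes\operatorname{Im}v^\sharp+\theta\,u\otimes\operatorname{Re}v\tag{4.9}$$
is smooth and has row integrals $\Lambda$.

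*Claim. If $k_\theta\ge1/4$ for $|\theta|\le\theta_0$, then the operators $L_{s\theta_0}$, $|s|\le1$, generate a $\Delta$-aliased family satisfying B1 and B2 with $K=4$.*

We use Ethier and Kurtz (1986, Theorem 8.2.1) in the following form. If $a\ge0$ and $b$ are smooth on $[0,1]$ and vanish at both ends, then $ag''+bg'$ generates a Feller semigroup with core $C^\infty[0,1]$. The differential part of $G$ has this form, and adding bounded jump operators preserves the core.

The resulting process has constant intensity $\Lambda+\beta$. At a jump from $y$ it moves to $\Theta(y)$ with probability $\beta/(\Lambda+\beta)$. Otherwise it moves to a uniformly chosen quantile of the density $k_\theta(y,\cdot)/\Lambda$. This density is smooth and positive, so its quantiles are smooth in $y$. The process therefore has the form (2.1) with smooth coefficients and $\sigma(y)=\sqrt{2\alpha}\,y(1-y)$.

By (4.8), Lebesgue measure is invariant. Subtracting $1/4$ from $k_\theta$ leaves another Markov semigroup $P'_t$ that preserves Lebesgue measure, and
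$$P^\theta_t=e^{-t/4}P'_t+(1-e^{-t/4})\,1\otimes1.$$
This gives B2 and positive Harris recurrence.

Finally, (4.8) gives $P^\theta_tu=e^{-\Lambda t}u$ and $\langle v,P^0_tg\rangle=e^{\zeta t}\langle v,g\rangle$. For real continuous $g$, Duhamel's formula yields
$$P^\theta_tg-P^0_tg=\theta\int_0^t(P^\theta_{t-s}u)\operatorname{Re}\langle v,P^0_sg\rangle\,ds=\theta e^{-\Lambda t}u\,\operatorname{Re}\Big\{\langle v,g\rangle\int_0^te^{\mathrm i\omega s}ds\Big\}.$$
The last integral vanishes at $t=\Delta$. This proves the claim.

**Step 3: choice of $G$ and $v$.** A family aliased at step $\Delta/l$, with $l$ an integer, is also aliased at step $\Delta$. So we may assume that $\Delta$ is below a small absolute constant.

Write $\rho=\rho(x,\Delta)$ and take $N=\lceil\rho/\Delta^2\rceil$. Since $\rho\le2\Delta$, we have $N\Delta\le3$ and $|\zeta|\le C/\Delta$. Also $h\asymp\sqrt{x/N}+1/N$. If the first term of $\rho$ is the larger, then $(x/N)^{m/2}\asymp\rho$. If the second is, then $N^{-m}\asymp\rho$. In both cases
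$$\rho\le N\Delta^2\le Ch^m.\tag{4.10}$$

Choose a smooth probability density $V\le C/h$ with compact support in $(x,x+h)$. Choose $\chi\in C_c^\infty(0,1)$ equal to $1$ near that support. For $\ell$ the reciprocal of a large integer, take
$$\alpha=\ell^3,\qquad\beta=1/\Delta,\qquad\Theta(y)=y-\ell\chi(y),\qquad v_\ell(y)=V(y)e^{-2\pi\mathrm iy/\ell}.$$
Near the support of $V$, the second part of (4.6) drifts at speed $\ell/\Delta$ and jumps by $-\ell$. The position modulo $\ell$ thus acts as a clock of period $\Delta$.

Below, $o(1)$ refers to $\ell\to0$ with everything else fixed. For fixed smooth $g$, both $Gg$ and $G^\top g$ tend to zero with all their derivatives. On the other hand, uniformly in $y$,
$$G^\top v_\ell=\Delta^{-1}\{v_\ell(y+\ell)-v_\ell(y)-\ell v_\ell'(y)\}+o(1)=\mathrm i\omega v_\ell+o(1).$$
By the Riemann–Lebesgue lemma, fixed continuous kernels map $v_\ell$ to $o(1)$. Therefore
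$$B^\top v_\ell=\zeta v_\ell+o(1)\quad\text{uniformly.}\tag{4.11}$$

Let $\kappa=\varepsilon\Delta^2$, where $\varepsilon$ is a small absolute constant. Set
$$v=Q^\top(v_\ell+\kappa\zeta e_3+g_\ell),$$
where the complex quadratic $g_\ell$ is chosen so that
$$\langle v^\sharp,p\rangle=\langle v,(\zeta-B)p\rangle=0\quad\text{for every quadratic }p.\tag{4.12}$$
This is a $3\times3$ linear system. By (4.5), it converges as $\ell\to0$ to
$$\langle g_0,(\zeta-A_0)p\rangle=\kappa\gamma\zeta\langle e,p\rangle.$$
Since $A_0$ is real and symmetric, $\|(\zeta-A_0)^{-1}\|\le1/\omega$. So $g_\ell$ exists for small $\ell$, and
$$g_\ell\to g_0=\kappa\gamma\zeta(\zeta-A_0)^{-1}e=\kappa\gamma\{e+O(\Delta)\}.\tag{4.13}$$

Taking $p=1$ in (4.12) gives $\langle v,1\rangle=0$, and $Qu=0$ gives $\langle v,u\rangle=0$. The pairings of $v$ with $2\cos(2\pi y/\ell)$ and $-2\sin(2\pi y/\ell)$ tend to $1$ and $\mathrm i$. Hence real linear combinations $a_1,a_2$ of these two functions satisfy (4.7), with $|a_l|\le3$.

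**Step 4: positivity and moments.** The function $v-v_\ell$ converges within a fixed finite-dimensional space of smooth functions. For small $\ell$ it is bounded by $C\kappa|\zeta|\le C\varepsilon\Delta$. The operator $A^\top$ has supremum norm at most $2\Lambda$. By (4.11),
$$\|v^\sharp\|_\infty\le C(|\zeta|+2\Lambda)\varepsilon\Delta+o(1)\le C\varepsilon.$$
Now (4.4) and (4.9) give
$$k_\theta\ge\tfrac34(N\mathcal R+1)-o(1)-C\varepsilon-C|\theta|\,(h^{-1}1_{S\times S}+\Delta).$$
By Lemma 3(i) and $N\Delta\le3$, the right side is at least $1/4$ for $|\theta|\le\theta_0=\varepsilon N$, once $\varepsilon$ and then $\ell$ are small. So the claim applies, and $\lambda=N+1+1/\Delta\le C/\Delta$.

By (4.12), the rapidly oscillating functions $a_1,a_2$ do not enter the moments. With (4.13) we obtain
$$L_\theta\phi_j=A\phi_j+G\phi_j+\theta u\operatorname{Re}\langle v,\phi_j\rangle,\qquad\langle v,\phi_j\rangle=\kappa\gamma\{1+O(\Delta)\}+o(1).$$
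The $C^m$ norm of $L_\theta\phi_j$ is at most $C+CN\Delta^2h^{-m}$, which is bounded by (4.10). By (2.3), B3 holds with a constant depending only on $m$.

The value $M^j(x)=L_\theta\phi_j(x)$ is affine in $\theta$, with slope at least $\kappa\gamma/4$ in absolute value. Since $\theta_0\kappa\ge\varepsilon^2\rho$, the theorem follows. ∎

### 4.2. Proof of Theorem 2

**Lower bound.** The data have the same law under all members of the family in Theorem 1. So the minimax risk is at least $\rho(x,\Delta)/C$.

For the other term we use Le Cam's two-point method. Assume $x\le1/2$ and let $h=T^{-1/(2m+1)}/6$. Put
$$g(y)=\eta\Big(\frac{y-x}h\Big)-a\,\eta\Big(\frac{y-x}h-2\Big),$$
with $a\in[0,1]$ chosen so that $\int_0^1g=0$. Take (4.6) with $\beta=0$ and any $\alpha\in(0,1]$. Add jumps with kernel either $1$ or $k=1+\varepsilon h^m\,g\otimes e$.

For small $\varepsilon$, both models satisfy B1–B3 with $f\equiv1$, as in Step 2 above. Their values of $M^j(x)$ differ by $\varepsilon h^m$. By Girsanov's theorem for jump measures, the Kullback–Leibler divergence between the laws of the full paths is
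$$T\iint(k\log k-k+1)\le T\iint(k-1)^2\le C\varepsilon^2.$$
Pinsker's inequality then bounds the minimax risk below by $T^{-m/(2m+1)}/C$.

**Upper bound.** Constants now depend only on $m$ and $K$. Put $F=L\phi_j$. By (2.2) and (2.3), $\|F\|_{C^m}\le C$, $|LF|\le C$ and $F(x)=M^j(x)$. We estimate $F$ on the whole interval. The estimator combines the trapezoidal approximation, used for linear systems by Bergstrom (1966), with instruments that average past observations.

**Step 1: the partition.** Let $\varepsilon\le1/2$ be a constant to be fixed in Step 3. Until then, $C$ does not depend on it. Put
$$\Delta_*=\Delta/\varepsilon,\qquad h_*=T^{-1/(2m+1)},\qquad H(y)=\{h_*^m+\rho(y,\Delta_*)\}^{1/m}.$$
If $\max H>1/4$, then $r$ is bounded below by a constant depending on $m$ and $\varepsilon$, and the estimator $0$ suffices. So assume $H\le1/4$.

We have $\Delta_*^2d(y)\le H(y)^{m+2}$ and $\Delta_*^2\le H(y)^{m+1}$. The second inequality and subadditivity of $t\mapsto t^{m/(m+2)}$ give
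$$H(z)^m\le H(y)^m\{2+|z-y|/H(y)\}.\tag{4.14}$$
Cut $[0,1]$ at $y_1=0$, $y_{k+1}=y_k+H(y_k)$, and attach the final incomplete piece to its neighbour. The resulting cells $I_k$ have lengths $h_k\in[H(y_k),3H(y_k)]$. There are at most $1/h_*$ of them.

For $y\in I_k$, (4.14) gives $H(y)^m\le5H(y_k)^m$. It also shows that $t=H(y_k)/H(y)$ satisfies $t^m\le2+3t$, so $t\le4$. Thus $H\asymp h_k$ on $I_k$, and
$$h_l^m\le Ch_k^m(1+|z-y|/h_k)\qquad(y\in I_k,\ z\in I_l).\tag{4.15}$$

Let $D_k$ be the quantity $D$ for $I_k$. Since $D_k\le d(y_k)+h_k$, we have $\Delta_*^2D_k\le2h_k^{m+2}$. As $m\ge2$ and $D_k\le1$, this implies $\Delta_*D_k\le2h_k^2$. Therefore $J_k=\lfloor2h_k^2/(\Delta_*D_k)\rfloor$ satisfies
$$J_k\ge1,\qquad J_k\Delta\le2\varepsilon h_k^2/D_k\le1,\qquad\Delta/J_k\le2h_k^m.\tag{4.16}$$

**Step 2: the estimator.** Fix a nonzero smooth $\chi\ge0$ supported in $[\frac13,\frac23]$. With $t=(y-y_k)/h_k$, put
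$$\mathbf e_k(y)=1_{I_k}(y)\,(1,t,\dots,t^{m-1})^\top,\qquad\psi_k(y)=\chi(t)\,\mathbf e_k(y).$$
The instruments are
$$Z_k(s)=\frac1{h_kJ_k}\sum_{l=0}^{J_k-1}\psi_k(X_{s-l\Delta}).$$
They satisfy $E|Z_k|^2\le C/h_k$. Let $\mathbb A$ denote the average over $\lfloor n/2\rfloor\le i<n$. Define a block matrix and a block vector by
$$\hat\Sigma_{kl}=\tfrac12\,\mathbb A\,Z_k(i\Delta)\{\mathbf e_l(X_{i\Delta})+\mathbf e_l(X_{(i+1)\Delta})\}^\top,$$
$$\hat Y_k=\Delta^{-1}\mathbb A\,Z_k(i\Delta)\{\phi_j(X_{(i+1)\Delta})-\phi_j(X_{i\Delta})\}.$$
Put $\hat\vartheta=\hat\Sigma^{-1}\hat Y$, or $0$ if $\hat\Sigma$ is singular. The estimator is $\sum_k\mathbf e_k(x)^\top\hat\vartheta_k$, truncated to $[-K,K]$.

We shall use one consequence of B2. Let $U_i$ be the time shifts of a fixed functional, with $U_i$ depending only on the path over $[i\Delta-1,i\Delta+1]$. By the Markov property, $|\operatorname{Cov}(U_i,U_{i+l})|\le Ce^{-l\Delta/K}EU_i^2$. Hence
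$$\operatorname{Var}(\mathbb AU_i)\le C\,EU_i^2/T.\tag{4.17}$$

**Step 3: the matrix.** Let $\Sigma=E\hat\Sigma$. Let $\Sigma^0$ be block diagonal with blocks $h_k^{-1}\int\psi_k\mathbf e_k^\top f$. By B1 these blocks have uniformly bounded inverses. The block $\Sigma_{kl}-\Sigma^0_{kl}$ is an average of terms
$$h_k^{-1}E\big[\psi_k(X_0)\{\mathbf e_l(X_t)-\mathbf e_l(X_0)\}^\top\big],\qquad0\le t\le J_k\Delta.$$

Let the weights $\pi_k$ be either all $1$ or all $h_k^m$. For $y\in I_k^\circ$ and any $z$,
$$\sum_l|\mathbf e_l(z)-\mathbf e_l(y)|\,\pi_l\le C\pi_k|z-y|/h_k.$$
For $z\in I_k$ this is a Lipschitz bound. Otherwise $|z-y|\ge h_k/3$, and it follows from (4.15). Lemma 1 and (4.16) now give
$$\sum_l\|\Sigma_{kl}-\Sigma^0_{kl}\|\,\pi_l\le C\sqrt\varepsilon\,\pi_k.$$
Fix $\varepsilon$ small enough. A Neumann series shows that $\Sigma$ is invertible and that, for both choices of weights,
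$$\sum_l\|(\Sigma^{-1})_{kl}\|\,\pi_l\le C\pi_k.\tag{4.18}$$

Put $\Omega=\max_k\sum_l\|\hat\Sigma_{kl}-\Sigma_{kl}\|$. By (4.17) and $\sum_l|\mathbf e_l|^2\le m$,
$$E\Omega^2\le h_*^{-1}\sum_{k,l}E\|\hat\Sigma_{kl}-\Sigma_{kl}\|^2\le\frac C{Th_*^3}=Ch_*^{2m-2}\le Ch_*^m.\tag{4.19}$$

**Step 4: the residual.** Let $F_*=\sum_k\mathbf e_k^\top\vartheta_k$ consist of the Taylor polynomials of $F$ at the points $y_k$. Then $|F-F_*|\le Ch_k^m$ on $I_k$. Put $\Xi=\hat Y-\hat\Sigma\vartheta$. We claim that
$$|E\Xi_k|\le Ch_k^m,\qquad E|\Xi_k-E\X_k|^2\le\frac C{Th_k}\le Ch_k^{2m},\tag{4.20}$$
where $\X_k$ stands for $\Xi_k$.

Replacing $F_*$ by $F$ changes $E\Xi_k$ by at most $Ch_k^m$, by (4.15) and Lemma 1. For $F$ itself, (2.2) gives the exact error of the trapezoidal rule:
$$\frac{P_\Delta\phi_j-\phi_j}\Delta-\frac{F+P_\Delta F}2=\int_0^\Delta\Big(\frac12-\frac s\Delta\Big)P_sLF\,ds.$$
With $t=i\Delta$, the remaining bias is therefore
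$$\int_0^\Delta\Big(\frac12-\frac s\Delta\Big)E[Z_k(t)\,LF(X_{t+s})]\,ds.$$
The weight integrates to zero, and by stationarity $E[Z_k(t+s)LF(X_{t+s})]$ does not depend on $s$. We may thus replace $Z_k(t)$ by $Z_k(t)-Z_k(t+s)$. By Lemma 2, this difference has $L^1$ norm at most $C/J_k$. Since $LF$ is bounded, the bias is at most $C\Delta/J_k\le Ch_k^m$. No regularity of $LF$ has been used.

For the variance, split $\Delta^{-1}\{\phi_j(X_{(i+1)\Delta})-\phi_j(X_{i\Delta})\}$ into its conditional mean, which is bounded, and a martingale difference with conditional variance at most $C/\Delta$. The martingale part contributes at most $CE|Z_k|^2/T$. By (4.17), so do the bounded terms. This proves (4.20).

**Step 5: conclusion.** Let $x\in I_k$, so that $h_k^m\le Cr$. By (4.15), $\max_lh_l^m\le Cr/h_*$. Also $T^{-1/2}\le r$. Hence (4.20) gives
$$\big(E\max_l|\Xi_l|^2\big)^{1/2}\le C\max_lh_l^m+C(Th_*^2)^{-1/2}\le Cr/h_*.\tag{4.21}$$

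Put $\delta=\hat\vartheta-\vartheta$, and let $\mathcal E$ be the event that $\Omega$ is below a sufficiently small constant. On $\mathcal E$, (4.18) with unit weights shows that $\hat\Sigma$ is invertible and $\max_l|\delta_l|\le C\max_l|\Xi_l|$. Moreover,
$$\delta=\Sigma^{-1}\Xi+\Sigma^{-1}(\Sigma-\hat\Sigma)\delta.$$
Apply (4.18) to the first term with weights $h_l^m$, and to the second with unit weights. By (4.19)–(4.21),
$$E[|\delta_k|1_{\mathcal E}]\le Ch_k^m+C\,E\big[\Omega\max_l|\Xi_l|\big]\le Cr+Ch_*^{m/2-1}r\le Cr.$$
Outside $\mathcal E$ the truncated estimator has error at most $2K$, and $P(\mathcal E^c)\le Ch_*^m\le Cr$ by (4.19). Since $|F_*(x)-F(x)|\le Cr$, the proof is complete. ∎

### 4.3. Proof of Theorem 3

Assume $x\le1/2$, and let constants depend on $x$. We reuse Steps 1 and 2 of Section 4.1, without the clock. For small $\varepsilon$, take
$$\alpha=\varepsilon,\qquad\beta=0,\qquad N=\lceil1/(\varepsilon\Delta)\rceil,\qquad\kappa=h^{m+2}.$$
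Then $x>1/(8N)$, so $Nh^2=x/256$. Also $\omega\le2\pi\varepsilon N$ and $\kappa N\le Ch^m\le C\varepsilon$. Put
$$v=Q^\top(w_1+\mathrm iw_2+\kappa e),\qquad a_l=w_l/\langle w_l,w_l\rangle\quad(l=1,2).$$
The disjoint supports and vanishing moments of the $w_l$ give (4.7). From $1=\langle w_l,u\rangle\le\sqrt h\,\|w_l\|_2$ we get $|a_l|\le C1_S$.

We have $v=\tilde v+\kappa e$, where $\tilde v$ is a combination of $w_0,w_1,w_2$ with bounded coefficients. Since $v$ is orthogonal to $1$ and $e_3$,
$$v^\sharp=\mathrm i\omega v-Q^\top(N\mathcal R+G)v.$$
For $y\in S$, Lemma 3 and differentiation give, with $C$ independent of $q$ and $\varepsilon$,
$$|\mathcal R\tilde v(z)|\le Cq^{-1}\mathcal R(y,z),\qquad|\omega\tilde v(z)|+|G\tilde v(z)|\le C\varepsilon q^2N\mathcal R(y,z).$$
Applying $Q^\top$ preserves bounds of this form, because $\int\mathcal R(y,z)|u(z)|\,dz\le C$ and $|w_0(z)|\le C\mathcal R(y,z)$. The term $\kappa e$ contributes at most $C\kappa N\le C\varepsilon$ to $v^\sharp$. Also $|(Gu)\otimes w_0|\le C\varepsilon q^2N\mathcal R$.

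For $|\theta|\le\theta_0=\varepsilon N$, (4.9) therefore gives
$$|k_\theta-k|\le C(q^{-1}+\varepsilon q^2)N\mathcal R+C\varepsilon.$$
Choose $q_0$ large and then $\varepsilon$ small, both independently of $\Delta$. By (4.4), $k_\theta\ge1/4$. The claim of Step 2 yields a $\Delta$-aliased family with $\sigma_0=\sqrt{2\varepsilon}$ and $\lambda=N+1\le C/\Delta$.

The function $B\phi_j$ is a bounded polynomial of degree at most four, so it is orthogonal to $\tilde v$. Hence
$$\langle v,\phi_j\rangle=\kappa,\qquad|\langle v^\sharp,\phi_j\rangle|=\kappa\,|\langle e,(\zeta-B)\phi_j\rangle|\le C\kappa N\le Ch^m.$$
The functions $u,a_1,a_2$ have $C^m$ norms at most $Ch^{-m}$. So $\|L_\theta\phi_j\|_{C^m}\le C$, which gives B3. Finally, $M^j(x)$ has slope $\kappa u(x)$ in $\theta$, and $\theta_0\kappa\asymp h^m\asymp\Delta^{m/2}$. ∎

### 4.4. Proofs of the corollaries

The lower bound in Corollary 1 follows from Theorem 3 with $m=2$, together with the two-point argument of Section 4.2 with $\alpha=\sigma_0^2/2$.

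For the upper bound we may assume that $T$ is large. At a fixed interior $x$, both kernels satisfy
$$\int_0^1W_b\ge C^{-1},\qquad\Big|\int_0^1(y-x)W_b\Big|+\int_0^1(y-x)^2W_b\le Cb,\qquad\int_0^1W_b^2\le Cb^{-1/2}.$$
These follow from the gamma and beta moment formulas, Chebyshev's inequality and Stirling's formula (Chen, 1999, 2000).

Let $Y_i=\Delta^{-1}(X_{(i+1)\Delta}-X_{i\Delta})^j$. By (2.2) and (2.3), its conditional mean is $M^j(X_{i\Delta})+O(\Delta)$. Since the increments are bounded by one, its conditional variance is at most $C/\Delta$. Because $f$ is Lipschitz,
$$\{M^j(y)-M^j(x)\}f(y)=(M^j)'(x)f(x)(y-x)+O((y-x)^2).$$
Thus $n^{-1}\sum_iW_b(X_{i\Delta})\{Y_i-M^j(x)\}$ has mean $O(b+\Delta)$. As in the proof of (4.20), its variance is at most $C/(T\sqrt b)$.

The denominator $n^{-1}\sum_iW_b(X_{i\Delta})$ has mean at least $C^{-1}$ and obeys the same variance bound. It therefore falls below half its mean with probability at most $C/(T\sqrt b)$. The truncated ratio consequently has risk at most $C\{b+\Delta+(T\sqrt b)^{-1/2}\}$. Taking $b=T^{-2/5}$ proves Corollary 1.

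Corollary 2 follows by comparing the terms of $r$ in Theorem 2. ∎
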